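# Lower bounds for iteration-free time-limited $\mathcal H_2$-optimal model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-limited pseudo-optimal rational Krylov algorithm (TLPORK) enforces a subset of the first-order conditions for time-limited $\mathcal H_2$-model reduction without iteration. We study how far this subset can be enlarged. The original model is single-input single-output and of order $n$. The reduced model is real and has $r<n$ distinct poles, none of them the mirror image of an original pole. If $n\ge 3r+r^2/4$, every terminating algorithm built from arithmetic, exact eigenvalue computations and matrix functions fails, for almost every system, to add even one condition exactly. If the algorithm may also evaluate arbitrary holomorphic functions of $d$ variables, any finite number of times, then one additional condition requires $d>n/r-r/4-2$. Enforcing all the conditions requires $d\ge 2n-1$ for every $r<n$, and this bound is attained on an open set of stable systems.

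## I. Introduction

Model order reduction (MOR) replaces a large state-space model with a reduced-order model (ROM) that is cheaper to simulate. In $\mathcal H_2$-optimal MOR, the first-order conditions require Hermite interpolation at the mirror images of the poles of the ROM. The iterative rational Krylov algorithm (IRKA) [1] seeks such a ROM by a fixed-point iteration. Pseudo-optimal reduction [2] avoids the iteration by prescribing the poles and dropping the derivative conditions.

On the infinite horizon, those conditions are dropped only to save computation. They are algebraic, so a finite algorithm with an exact eigenvalue solver can enforce all of them. Hanzon, Maciejowski and Chou [3] carried this out for reduction by one order. See [4] for the multiparameter eigenvalue problems that arise at other orders.

Many applications need accuracy only on an interval $[0,t]$ [5]. The first-order conditions for this problem were derived by Goyal and Redmann [6] and by Sinani and Gugercin [7]. The time-limited IRKA of [6] satisfies them approximately, and the descent methods of [7], [8] seek them in the limit. Zulfiqar, Sreeram and Du [9] proposed TLPORK, which is iteration-free and enforces $r$ of the $2r$ conditions for a single-input single-output (SISO) system. The closest negative results that we know concern projection: it is observed in [7], and argued in detail in [10], that oblique projection does not in general meet all the conditions. Those results do not apply to other constructions, and they leave open whether some of the missing conditions can be added.

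Our tools come from the theory of solvability in finite terms. We use Liouville's comparison of residues, in the algebraic form given by Rosenlicht [11]. We also use Ax's treatment of the forms $dE/E-dy$ [12], and the scaling symmetry of transcendental exponentials that underlies the Kolchin–Ostrowski theorem [13]. Measuring a function by the number of variables needed to compose it goes back to Hilbert's thirteenth problem. Ostrowski [14] gave a function that cannot be composed from algebraic functions and analytic functions of one variable. His argument needs a function that satisfies no algebraic differential equation, and the optimal poles do satisfy such equations.

In this paper, we allow an algorithm any finite number of exact algebraic operations and of calls to holomorphic functions of $d$ variables. All matrix functions are covered by $d=1$. We consider SISO systems and real ROMs with distinct poles, none of them the mirror image of an original pole. Theorem 1 shows that adding one condition to those of TLPORK, on more than a null set of systems, requires $d>n/r-r/4-2$. The difficulty is that this problem is underdetermined: the algorithm has $r-1$ spare poles, which it may choose as arbitrary computable functions of the data in order to simplify the one equation. Theorem 2 shows that the least $d$ for all the conditions is exactly $2n-1$. Both theorems concern exact satisfaction of the conditions, and neither excludes good approximations.

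## II. Preliminaries

Fix $t>0$ and $1\le r<n$. Let $H(s)=C(sI-A)^{-1}B$ be a real SISO system of order $n$. Null sets refer to Lebesgue measure on the entries of $(A,B,C)$. Outside a null set, the impulse response is
$$h(\tau)=\sum_{i=1}^n\varphi_ie^{\mu_i\tau}$$
with distinct $\mu_i$. Exponentials and products of vectors are taken entrywise.

**Definition 1.** A real ROM $\hat H_r(s)=\sum_{j=1}^r\psi_j/(s-\lambda_j)$ is *admissible* if the $\lambda_j$ are distinct and closed under conjugation, and no $-\lambda_j$ is an eigenvalue of $A$. Its impulse response is denoted by $\hat h_r$.

Stability is not required. The last condition holds automatically when both models are stable.

### A. Optimality conditions and TLPORK

Let $G(s)=\int_0^th(\tau)e^{-s\tau}d\tau$, and define $\hat G_r$ from $\hat h_r$ in the same way. The first-order conditions for minimizing $\int_0^t(h-\hat h_r)^2d\tau$ are [7]
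$$G(-\lambda_k)=\hat G_r(-\lambda_k),\qquad k=1,\dots,r,\tag{1}$$
$$G'(-\lambda_k)=\hat G_r'(-\lambda_k),\qquad k=1,\dots,r.\tag{2}$$
For given poles, (1) is a nonsingular linear system for the residues. TLPORK [9] computes its solution for prescribed stable poles.

### B. Elimination of the residues

For $\varepsilon\in\mathbb C^r$, let $\chi(\tau)=\sum_j(\varepsilon_j\tau+c_j)e^{\lambda_j\tau}$, where the $c_j$ are determined by $\int_0^t\chi e^{\lambda_k\tau}d\tau=0$ for all $k$. For admissible poles, the matrix of this system is a positive definite Gram matrix with permuted columns. With $E=e^{t\lambda}$, we have
$$X(z):=\int_0^t\chi(\tau)e^{z\tau}d\tau=e^{tz}P(z)-Q(z),$$
where
$$P=\sum_jE_j\Big(\frac{c_j+t\varepsilon_j}{z+\lambda_j}-\frac{\varepsilon_j}{(z+\lambda_j)^2}\Big),\qquad Q=\sum_j\Big(\frac{c_j}{z+\lambda_j}-\frac{\varepsilon_j}{(z+\lambda_j)^2}\Big).\tag{3}$$
The equations for the $c_j$ read
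$$E_kP(\lambda_k)=Q(\lambda_k),\qquad k=1,\dots,r.\tag{4}$$
When $\lambda_j+\lambda_k$ vanishes identically, the corresponding integrals in (4) are kept as the constants $t$ and $t^2/2$. Thus the $c_j$ are rational functions of $(\lambda,E)$.

We write $X_\varepsilon(\lambda,E)$ for the function defined by (3) and (4), **also when $E\ne e^{t\lambda}$**. We write $X_k$ and $\chi_k$ when $\varepsilon$ is the $k$th unit vector. Put
$$\langle X\rangle=\sum_{i=1}^n\varphi_iX(\mu_i).$$
If (1) holds and $E=e^{t\lambda}$, then
$$\langle X_\varepsilon\rangle=\int_0^t(h-\hat h_r)\chi\,d\tau=\sum_k\varepsilon_k\int_0^t(h-\hat h_r)\tau e^{\lambda_k\tau}d\tau .$$
Hence, given (1), the $k$th condition in (2) is equivalent to $\langle X_k\rangle=0$.

### C. Iteration-free algorithms

**Definition 2.** A *formula of arity* $d\ge1$ is a finite list of instructions that starts from the entries of $(A,B,C)$. Each instruction produces one of the following:

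(i) a complex constant, or a sum, difference, product, quotient or conjugate of earlier numbers;

(ii) a root of a monic polynomial whose coefficients are earlier numbers;

(iii) a value $f(u_1,\dots,u_d)$, where the $u_i$ are earlier numbers and $f$ is a holomorphic function on an open subset of $\mathbb C^d$, fixed with the instruction.

**Definition 3.** An *iteration-free algorithm of arity* $d$ is a countable collection of such formulas. It *enforces* a set of conditions at $(A,B,C)$ if one of its formulas, with some choice of roots, produces the poles of an admissible ROM that satisfies them.

This permits arbitrary branching and stopping rules, and it places no uniform bound on the running time. Arity one includes linear solves, eigenvalue and singular value decompositions, Lyapunov equations, and $f(M)$ for holomorphic $f$ and any computed matrix $M$. It therefore includes TLPORK, its cumulative version, and any finite number of IRKA or Newton steps.

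## III. Main Results

We first convert an algorithm into a tower of function fields, and we study how one level of the tower can contain both a function and its exponential. We then prove the bound for one additional condition, followed by the exact bound for all the conditions.

### A. Towers of function fields

Let $\mathcal M$ be the field of meromorphic functions on a polydisc $U\subset\mathbb C^{2n}$ with coordinates $(\mu,\varphi)$. The symbol $\partial$ denotes any coordinate derivative. For a tuple $v$ in $\mathcal M$, let $\operatorname{rk}(v)$ be the generic rank of its Jacobian, and put
$$\mathcal C(v)=\{f\in\mathcal M:\operatorname{rk}(v,f)=\operatorname{rk}(v)\}.$$
This is the field of functions that depend locally only on $v$. A superscript $a$ denotes algebraic closure within $\mathcal M$. A *tower of arity* $d$ is a finite chain
$$K_0=\mathcal C(\mu)(\varphi)^a,\qquad K_l=\big(K_{l-1}\,\mathcal C(u_l)\big)^a,\quad u_l\in K_{l-1}^d .$$

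Each $K_l$ is closed under $\partial$. To see this, let $f\in\mathcal C(u_l)$ and write $df=\sum f_i\,du_{l,i}$ using independent differentials. Then $d(df)=0$ gives $f_i\in\mathcal C(u_l)$, so $\partial f\in K_l$ by induction. Algebraic extensions preserve the property. A tower can always be extended to contain the exponentials of finitely many of its holomorphic elements.

**Lemma 1.** *Suppose an algorithm of arity $d$ enforces (1) and a fixed subset of (2) on a set that is not null. Then there are a polydisc $U$ about a real system, a tower of arity $d$, and a holomorphic map $\lambda:U\to\mathbb C^r$ with entries in the tower, such that $\lambda$ gives admissible poles satisfying these conditions at every real system in $U$.*

**Proof.** Conjugation can be removed by running the conjugate of each instruction alongside it. By countability, one formula, with one pairing of conjugate poles, succeeds on a non-null set $\Sigma$.

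We pass through the instructions in order. We shrink $\Sigma$, keeping it non-null, so that every computed number agrees on $\Sigma$ with an analytic function on a ball containing $\Sigma$. For instructions (i) and (iii), cover the open domain of definition by countably many balls. For (ii), remove repeated factors from the polynomial over the quotient field of the analytic functions. Outside the zero set of a nonzero analytic function, the roots are then locally given by finitely many analytic branches. One branch on one ball agrees with the chosen root on a non-null set.

The conjugacy relations and the equations $\langle X_k\rangle=0$ are analytic identities on a non-null set. They therefore hold on a ball, on which we may also assume admissibility.

The locally defined algebraic map $(A,B,C)\mapsto(\mu,\varphi)$ has generic rank $2n$. Near a generic point of the ball, freeze all but $2n$ entries so that $(\mu,\varphi)$ become coordinates on the complexified slice. The entries of $(A,B,C)$ then lie in $K_0$. Instructions (i) and (ii) stay in the current field, and each instruction (iii) adds a level. ∎

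The real systems form a uniqueness set for holomorphic functions on $U$. Hence the equations $\langle X_k\rangle=0$ provided by Lemma 1 hold in $\mathcal M$. The next lemma is Liouville's residue argument.

**Lemma 2.** *Let $F\subset F'$ be fields containing $\mathbb C$. Let $\delta$ be the partial derivative with respect to one element $w$ of a transcendence basis of $F'$ over $F$. If $\sum_ja_j\,\delta g_j/g_j=\delta b$ with $a_j\in\mathbb C$ and $g_j,b\in F'$, then $\delta b=0$.*

**Proof.** Regard the $g_j$ and $b$ as functions on a complete smooth curve over the algebraic closure of the field generated by $F$ and the other basis elements. The differential $\sum a_j\,dg_j/g_j$ has at most simple poles. A pole of $b$ would give a pole of $db$ of order at least two. Thus $b$ has no poles and is constant on the curve. ∎

Taking $F=\mathcal C(\mu)$ and $w=\varphi_i$, we obtain
$$y,\ e^{ty}\in K_0\quad\Longrightarrow\quad y\in\mathcal C(\mu).\tag{5}$$

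Now consider one level, with $K=K_{l-1}$, $L=K_l$ and $u=u_l$. Let $\mathcal D$ be the set of vector fields with coefficients in $K$ that annihilate $u$. The Jacobian of $u$ has entries in $K$, so $\mathcal C(u)$ is exactly the common kernel of $\mathcal D$. Choose a transcendence basis of $L$ over $K$ inside $\mathcal C(u)$, and let $\delta_w$ be the associated partial derivatives on $L$.

**Lemma 3.** *(i) Each $\delta_w$ commutes with $\mathcal D$ and maps $\mathcal C(u)$ into itself.*

*(ii) If $y$ and $Z=e^{ty}$ both lie in $L$, then $\delta_wy$ and $\delta_wZ/Z$ lie in $\mathcal C(u)$, and $Dy\in K$ for every $D\in\mathcal D$.*

**Proof.** (i) The commutator $[\delta_w,D]$ vanishes on $K$ and on the transcendence basis, and hence on $L$. The second statement follows.

(ii) Fix $D$ and $\delta=\delta_w$. Let $\Omega$ be an algebraic closure of $L$. Let $R\subset\Omega$ be the algebraic closure of the field generated by $K$ and the basis elements other than $w$. Both derivations extend to $\Omega$, and $D$ preserves $R$. The field $R_0=R\cap\ker D$ is algebraically closed.

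Put $\gamma=\delta Z/Z-t\,\delta y$. By (i),
$$D\gamma=\delta(DZ/Z-t\,Dy)=0.$$
Applying $D$ to the minimal polynomial of $\gamma$ over $R(w)$ shows that $D$ annihilates its coefficients. Writing these as reduced fractions with monic denominators shows that they lie in $R_0(w)$. Thus $\gamma$ is algebraic over $R_0(w)$.

Let $\mathcal G$ be the group of automorphisms of $\Omega$ that map $R$ onto itself and fix $R_0(w)$ pointwise. These automorphisms commute with $\delta$, and the orbit of $\gamma$ is finite. If $\sigma\in\mathcal G$ fixes $\gamma$, then
$$\frac{\delta(\sigma Z)}{\sigma Z}-\frac{\delta Z}{Z}=t\,\delta(\sigma y-y).$$
By Lemma 2, $\sigma$ also fixes $\delta y$. Hence $\delta y$ has a finite orbit, and so does its minimal polynomial over $R(w)$.

Every automorphism of $R$ over $R_0$ extends to an element of $\mathcal G$. Every element of $R\setminus R_0$ is transcendental over $R_0$, so it has an infinite orbit. Using reduced fractions again, we see that this minimal polynomial has coefficients in $R_0(w)$. It follows that $D\delta y=0$.

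Together with $D\gamma=0$, this proves the first two claims. Finally, $\delta_wDy=0$ for every $w$, so $Dy$ is algebraic over $K$ and belongs to $K$. ∎

### B. A counting lemma

A *test function* is an expression $X=e^{tz}P-Q$, where $P,Q\in\mathcal M(z)$ have no pole at any $\mu_i$. We identify it with the pair $(P,Q)$. A derivation $\delta$ of $\mathcal M$ acts on the coefficients of this pair. If $\delta$ vanishes on $K_0$, then $\langle\delta X\rangle=\delta\langle X\rangle$.

**Lemma 4.** *Let $\operatorname{rk}(v)<n$. Suppose that $M$ test functions with coefficients in $\mathcal C(v)$ are linearly independent over $\mathcal M$ and satisfy $\langle X\rangle=0$. Then*
$$M\le\operatorname{rk}(v,\mu)-n\le\operatorname{rk}(v).$$

**Proof.** Put $b=\operatorname{rk}(v,\mu)-n$. Differentiating $\langle X\rangle=0$ shows that $\sum_iX(\mu_i)\,d\varphi_i$ lies in the span of $dv$ and $d\mu$. Hence the $M\times n$ matrix of values $X(\mu_i)$ has rank at most $b$.

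On a generic local level set of $v$, the test functions are fixed meromorphic functions of $z$. They are linearly independent over $\mathbb C$, since $e^{tz}$ is not rational. On this level set, the number of coordinates $\mu_i$ that vary independently is
$$\operatorname{rk}(v,\mu)-\operatorname{rk}(v)=b+n-\operatorname{rk}(v)\ge b+1.$$
The determinant of $b+1$ independent meromorphic functions at $b+1$ independently varying points does not vanish identically. Therefore $M\le b$. ∎

### C. One additional optimality condition

An algorithm might try to spend its spare poles on removing some of the exponentials $E_j$ from the equation that it has to solve. The proof below shows that removing $q$ of them turns one equation into at least $q+1$. It then differentiates these equations until their number violates Lemma 4.

**Theorem 1.** *Suppose that an iteration-free algorithm of arity $d$ enforces all the conditions (1), and at least one of the conditions (2), on a non-null set of SISO systems. Then*
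$$n<r(d+2)+\frac{r^2}{4}.\tag{6}$$
*In particular, if $n\ge3r+r^2/4$, every algorithm of arity one fails to do so for almost every system.*

**Proof.** *Step 1: a single equation.* Fix an index in (2) that succeeds on a non-null set, and apply Lemma 1. Since the ROM is real, (2) also holds at the conjugate pole. Put $\varepsilon_j=1$ at these one or two indices and $\varepsilon_j=0$ elsewhere. Then $\langle X_\varepsilon(\lambda,E)\rangle=0$, and $\chi$ is real at real systems.

Delete every index with $\varepsilon_j=0$ and $c_j\equiv0$. The remaining poles are closed under conjugation and produce the same $\chi$. It suffices to prove (6) for the resulting value of $r$, which is no larger than before. Fix a real system $o\in U$ at which $c_j\ne0$ whenever $\varepsilon_j=0$, and at which no $\lambda_j+\lambda_k$ vanishes unless it vanishes identically.

By (3), the leading Laurent coefficient of $(P,Q)$ at $-\lambda_j$ is
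$$\kappa_j\,(E_j,1),\qquad \kappa_j=\begin{cases}-1,&\varepsilon_j=1,\\ c_j,&\varepsilon_j=0.\end{cases}\tag{7}$$
Clear the denominators of $\langle X_\varepsilon(x,\eta)\rangle$, using a factor that is nonzero at $o$ when $(x,\eta)=(\lambda,E)$. This gives a polynomial $\Phi\in K_0[x,\eta]$ with holomorphic coefficients and $\Phi(\lambda,E)=0$.

*Step 2: the removed exponentials.* Choose a subspace $\mathcal T\subset\mathbb C^r$ of maximal dimension $q$ such that
$$\Phi(\lambda,e^\nu E)=0\quad\text{for all }\nu\in\mathcal T.\tag{8}$$
Choose a set $I$ of $q$ indices that give coordinates on $\mathcal T$. Define $y:U\to\mathbb C^r$ by requiring $y-\lambda\in\mathcal T$ at every point and $y_j=\lambda_j(o)$ for $j\in I$. Then $y$ is an affine function of $\lambda$, and $y(o)=\lambda(o)$.

Put $Z=e^{ty}$. Since $y-\lambda\in\mathcal T$ pointwise, (8) is equivalent to the same statement with $Z$ in place of $E$. For small $\nu\in\mathcal T$, the test functions
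$$X^\nu=X_\varepsilon(\lambda,e^\nu Z)$$
therefore satisfy $\langle X^\nu\rangle=0$. Their coefficients lie in $\mathcal C(\lambda)$.

For a nonempty index set $S$, let $\mathcal T_S$ consist of the vectors in $\mathcal T$ that are supported in $S$. We claim:

$(*)$ There are $\dim\mathcal T_S+1$ small vectors $\nu\in\mathcal T_S$ for which the lists of leading coefficients of $X^\nu$ at the points $-\lambda_j$, $j\in S$, are linearly independent over $\mathcal M$.

It suffices to check independence at $o$. By (7), the ratios within the list determine $e^{\nu_j}$ for $j\in S$. The map from $\nu$ to the projective class of the list is thus continuous and injective near zero. By invariance of domain, its image cannot lie in a projective space of dimension less than $\dim\mathcal T_S$. This proves $(*)$.

Take $S=\{1,\dots,r\}$. Since $\operatorname{rk}(\lambda)\le r<n$, Lemma 4 gives
$$q+1\le\operatorname{rk}(\lambda,\mu)-n\le r.\tag{9}$$

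*Step 3: a derivation that moves the poles.* Extend the tower to contain $Z$. Let $l$ be the first level that contains all entries of $y$ and $Z$. If $l=0$, then (5) gives $y\in\mathcal C(\mu)^r$. But $\lambda$ is an affine function of $y$ and the $\lambda_j$, $j\in I$. This gives $\operatorname{rk}(\lambda,\mu)\le n+q$, contrary to (9). Hence $l\ge1$. Put $K=K_{l-1}$ and $u=u_l$.

We construct a derivation $\delta$ of $\mathcal M$, vanishing on $K$, such that
$$\delta\lambda\ne0,\qquad \delta^ky_j\in\mathcal C(u),\qquad \delta^kZ_j/Z_j\in\mathcal C(u)\quad(k\ge1).\tag{10}$$
In characteristic zero, every derivation of a subfield extends to $\mathcal M$. Any extension may be used below.

Suppose first that $y\notin K^r$. Then some $\delta_w$ of Lemma 3 has $\delta_wy\ne0$, and we take this derivation. Since $y$ is affine in $\lambda$, we have $\delta\lambda\ne0$. Lemma 3 gives the rest of (10).

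Suppose instead that $y\in K^r$. Then $K(Z)$ is transcendental over $K$ and closed under $\partial$. Choose a transcendence basis among the $Z_j$, and let $\delta=Z_i\,\partial/\partial Z_i$ for one of its elements. Each commutator $[\delta,\partial]$ vanishes on $K$ and on this basis, and is therefore zero. Hence
$$\partial(\delta Z_j/Z_j)=\delta(t\,\partial y_j)=0.$$
Thus $\delta Z_j=\nu_j^*Z_j$ for a nonzero constant vector $\nu^*$. Since $Z_j$ is constant for $j\in I$, this vector vanishes on $I$, so $\nu^*\notin\mathcal T$.

If $\delta\lambda=0$, then applying $\delta^k$ to $\Phi(\lambda,e^\nu Z)=0$ shows that all Taylor coefficients of $\theta\mapsto\Phi(\lambda,e^{\nu+\theta\nu^*}Z)$ vanish. The larger space $\mathcal T+\mathbb C\nu^*$ would then satisfy (8), which is impossible. So (10) holds in this case too.

*Step 4: counting.* Put
$$S=\{j:\delta\lambda_j\ne0\},\qquad\rho=\dim\mathcal T_S,\qquad N=d+r+1-\rho .$$
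By (9), $\rho\le r-1$. Take the vectors $\nu_0,\dots,\nu_\rho$ given by $(*)$, and consider
$$\delta^kX^{\nu_i},\qquad 0\le k<N,\quad 0\le i\le\rho.\tag{11}$$
Each of these test functions satisfies $\langle X\rangle=0$. For $j\in S$, applying $\delta^k$ raises the order of the pole at $-\lambda_j$ by $k$. It multiplies the leading coefficient by a nonzero integer multiple of $(\delta\lambda_j)^k$, and this factor does not depend on $i$. In a linear relation, the terms with the largest $k$ would therefore contradict $(*)$. Hence the $N(\rho+1)$ functions (11) are linearly independent.

Their coefficients are rational functions of $\delta^k\lambda$ and $\delta^kZ$ for $k<N$. For $k\ge1$, the vector $\delta^k\lambda$ is supported in $S$ and is congruent to $\delta^ky$ modulo the $\mathcal M$-span of $\mathcal T$. It is thus a fixed linear function of $\delta^ky$ and $\rho$ of its own entries.

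Let $v$ consist of $u$, of $\lambda$, and of these $\rho$ entries for each $1\le k<N$. By (10), all the functions (11) have coefficients in $\mathcal C(v)$. Moreover,
$$\operatorname{rk}(v)\le d+r+(N-1)\rho=N(\rho+1)-1.$$
This contradicts Lemma 4 unless $\operatorname{rk}(v)\ge n$. Consequently,
$$n<N(\rho+1)=(\rho+1)(d+2)+(\rho+1)(r-1-\rho)\le r(d+2)+\frac{r^2}{4}.\qquad∎$$

**Remark 1.** When $n\ge3r+r^2/4$, the conditions enforced by TLPORK thus form a maximal subset of (1) and (2) for algorithms of arity one. Giving up stability, or abandoning projection, does not enlarge it.

### D. All the optimality conditions

To obtain an exact bound, we deform the optimality conditions by a vector $\nu\in\mathbb C^r$:
$$F_k(x,\nu):=\big\langle X_k(x,e^{tx+\nu})\big\rangle=0,\qquad k=1,\dots,r.\tag{12}$$

Let $\lambda(\mu,\varphi)$ be a holomorphic solution for $\nu=0$, admissible at some real system. The $X_k$ are independent, since their $Q$-parts have different double poles. Lemma 4 gives
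$$\operatorname{rk}(\lambda,\mu)=n+r.\tag{13}$$
In particular, no $\lambda_j+\lambda_k$ vanishes identically, and the matrix $[X_k(\mu_i)]$ has generic rank $r$. Differentiation gives $F_x\lambda_\varphi=-[X_k(\mu_i)]$, so $F_x$ is generically invertible.

The solution therefore extends to a solution $\lambda(\nu)$ of (12). Put
$$\lambda^{(\alpha)}=\partial_\nu^\alpha\lambda(\nu)\big|_{\nu=0},\qquad J=\frac{\partial\lambda(\nu)}{\partial\nu}\Big|_{\nu=0}=-F_x^{-1}F_\nu .$$
These are fixed rational expressions in $\lambda,E,\mu,e^{t\mu},\varphi$.

**Lemma 5.** *For every such solution:*

*(i) $a^TJ\nu\not\equiv0$ for all nonzero $a,\nu\in\mathbb C^r$;*

*(ii) among the entries of the $\lambda^{(\alpha)}$, $|\alpha|\ge1$, there are $2n-1$ with independent differentials.*

**Proof.** *Independence of the branch.* Consider the pairs $(x,\mu)$ at which the rational formulas are defined, the $x_j$ are distinct, and $[X_k(\mu_i)]$ has rank $r$. They form the complement of a proper analytic subset of $\mathbb C^{r+n}$, which is connected. The equations $F(x,0)=0$ are linear in $\varphi$ and define a vector bundle over this set. Its total space is a connected manifold of dimension $2n$.

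By (13), the graph of every solution contains an open piece of this manifold. Both assertions say that certain meromorphic functions on the manifold are nonzero. It suffices to verify them on one branch.

*A reference branch.* Take distinct negative $\mu_i$ with $\mu_1>\dots>\mu_r$. Let $\varphi_1,\dots,\varphi_r$ be real and nonzero, and let $\varphi_i=0$ for $i>r$. Subtracting the identities (4) from (12) gives
$$F_k=\sum_{i\le r}\varphi_i\big[X_k(\mu_i)-X_k(x_i)-(e^{\nu_i}-1)e^{tx_i}P_k(x_i)\big].$$
Thus $x=(\mu_1,\dots,\mu_r)$, $\nu=0$ is a solution. At this point,
$$\frac{\partial F_k}{\partial x_i}=-\varphi_i\int_0^t\chi_k\chi_i\,d\tau,\qquad \frac{\partial F_k}{\partial\nu_i}=\varphi_i\int_t^\infty\chi_ke^{\mu_i\tau}d\tau .$$
The first matrix is invertible, so a holomorphic branch passes through the point. Moreover,
$$J_{ki}=\frac{\varphi_i}{\varphi_k}\Theta_{ki},\qquad\Theta_{ki}=\int_t^\infty f_k(\tau)e^{\mu_i\tau}d\tau.\tag{14}$$
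Here $f_k$ is the element of $\operatorname{span}\{e^{\mu_j\tau},\tau e^{\mu_j\tau}:j\le r\}$ that is dual to $\tau e^{\mu_k\tau}$ in $L^2[0,t]$.

As $t\to\infty$, the coefficients of $f_k$ converge to those of the dual element in $L^2[0,\infty)$. By the duality conditions, the Laplace transform of that element is a nonzero multiple of
$$\frac1{s+\mu_k}\prod_{j\le r}\frac{(s+\mu_j)^2}{(s-\mu_j)^2}.$$
It has a double pole at $\mu_1$. Hence, uniformly on a small complex neighbourhood of $(\mu_1,\dots,\mu_r)$,
$$\Theta_{ki}=t\,e^{(\mu_1+\mu_i)t}\big(\beta_{ki}(\mu)+o(1)\big),\qquad\beta_{ki}\ne0 .$$
By Cauchy's estimates, the Jacobian of $(t^{-1}\log\Theta_{ii})_{i\le r}$ tends to that of $(\mu_1+\mu_i)_{i\le r}$, which is nonsingular. So, for large $t$, all $\Theta_{ki}$ are nonzero and the diagonal entries have independent differentials. Since $\Theta(\mu,t)=t^{-1}\Theta(t\mu,1)$, the same holds for the given $t$ after rescaling $\mu$. Fix such values $\mu_1,\dots,\mu_r$.

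(i) If $a^TJ\nu\equiv0$, comparing the monomials $\varphi_i/\varphi_k$ in (14) gives $a_k\nu_i=0$ for all $k\ne i$. Both vectors are then supported at the same single index $i$. This forces $\Theta_{ii}=0$, a contradiction.

(ii) Let $Y_\nu(z)=-F_x^{-1}(X_k(z))_{k\le r}$, evaluated along $\lambda(\nu)$. Then
$$\frac{\partial\lambda(\nu)}{\partial\varphi_i}=Y_\nu(\mu_i),\qquad\frac{\partial\lambda(\nu)}{\partial\mu_i}=\varphi_iY_\nu'(\mu_i).$$
Let $\mathcal Y$ be the span of the entries of $\partial_\nu^\alpha Y_\nu|_{\nu=0}$ for $|\alpha|\ge1$. Where all $\varphi_i\ne0$, the rank that we seek equals the rank on $\mathcal Y$ of the $2n$ functionals $f(\mu_i)$ and $f'(\mu_i)$. The latter rank is lower semicontinuous, so we may bound it from below at a reference point.

There, the functionals with $i\le r$ have rank at least $2r-1$. Indeed, by (14), the entries $J_{ii}$ locally determine $\mu_1,\dots,\mu_r$, and the entries $J_{1i}$ then determine the ratios $\varphi_i/\varphi_1$.

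At a reference point, $\mathcal Y$ does not depend on $\mu_{r+1},\dots,\mu_n$. It is also infinite-dimensional. Otherwise, Taylor expansion would place all the functions $X_1$ along $\lambda(\nu)$ in a finite-dimensional space. This is impossible, because their $Q$-parts have a double pole at $-\lambda_1(\nu)$, which moves since $J_{11}\ne0$.

We now choose $\mu_{r+1},\dots,\mu_n$ in turn. The common kernel in $\mathcal Y$ of the functionals already chosen contains two independent functions. Take the next $\mu_i$ to be a new negative number at which their Wronskian is nonzero. Each choice increases the rank by two, and the total is at least $(2r-1)+2(n-r)=2n-1$. ∎

**Theorem 2.** *Let $1\le r<n$ and $t>0$.*

*(i) If an iteration-free algorithm enforces all the conditions (1) and (2) on a non-null set of SISO systems, then its arity is at least $2n-1$.*

*(ii) Some algorithm of arity $2n-1$ enforces them on a nonempty open set of stable systems.*

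**Proof.** (i) Apply Lemma 1, and extend the tower to contain $E$. Let $l$ be the first level that contains all entries of $\lambda$ and $E$. By (5) and (13), $l\ge1$. Put $K=K_{l-1}$, $u=u_l$ and $K'=K(\lambda,E)$. The field $K'$ is transcendental over $K$. Implicit differentiation of (12) shows that it is closed under $\partial$.

For a derivation $\delta$ of $K'$ that vanishes on $K$, put
$$\omega(\delta)=\delta E/E-t\,\delta\lambda\in(K')^r.$$
Applying $\delta$ to the optimality conditions, and using $\partial E/E=t\,\partial\lambda$, gives
$$\delta\lambda=J\omega(\delta),\qquad\omega([\partial,\delta])=\partial\,\omega(\delta).\tag{15}$$
The first identity shows that $\omega$ is injective. The second shows that its image is closed under $\partial$. The reduced echelon basis of the image is therefore constant: the derivative of a basis vector lies in the image and has zero pivot entries. The image is nonzero, because $K'$ is transcendental over $K$.

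Suppose that $a\in\mathbb C^r$ annihilates the image. The partial derivatives associated with a transcendence basis span all the derivations in question. Lemma 2 thus gives $\delta(a^T\lambda)=0$ for every $\delta$. By (15), $a^TJ\nu=0$ for each of the constant basis vectors $\nu$. Lemma 5(i) now gives $a=0$. Hence $\omega$ is onto.

Let $\omega(\delta_j)$ be the $j$th unit vector. By (15), $\delta_j$ commutes with every $\partial$, and so with every $D\in\mathcal D$. It acts on rational functions of $(\lambda,E)$ over $K_0$ exactly as $\partial/\partial\nu_j$ acts along (12). Therefore $\lambda^{(\alpha)}=\delta^\alpha\lambda$.

By Lemma 3, $D\lambda\in K^r$. For $|\alpha|\ge1$, it follows that
$$D\lambda^{(\alpha)}=\delta^\alpha D\lambda=0.$$
All entries of the $\lambda^{(\alpha)}$ thus lie in $\mathcal C(u)$. Lemma 5(ii) gives $d\ge\operatorname{rk}(u)\ge2n-1$.

(ii) Use the reference branch of Lemma 5 with $\varphi_1=1$. Near the reference point, it gives distinct negative poles for real data. The equations (12) are homogeneous in $\varphi$, so each pole is a holomorphic function of the $2n-1$ numbers
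$$\mu_1,\dots,\mu_n,\ \varphi_2/\varphi_1,\dots,\varphi_n/\varphi_1 .$$
Compute these numbers by an eigenvalue decomposition, evaluate the $r$ functions, and apply TLPORK. ∎

**Remark 2.** A subroutine of arity $2n-1$ receives the whole transfer function up to its gain, and Theorem 2 says that no smaller input suffices. For example, suppose that a subroutine returns exact nondegenerate stationary ROMs of surrogate models with simple poles and order less than $n$. By the implicit function theorem, its answers lie on countably many holomorphic branches in at most $2n-2$ variables. No finite adaptive sequence of such calls, combined with operations of arity one, yields an admissible stationary ROM of the original system outside a null set.

### E. Extension to several inputs and outputs

For a ROM $\sum_k\hat l_k\hat r_k^T/(s-\lambda_k)$, put $\Delta=G-\hat G_r$. The conditions of [7] are
$$\hat l_k^T\Delta(-\lambda_k)=0,\qquad\Delta(-\lambda_k)\hat r_k=0,\tag{16}$$
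$$\hat l_k^T\Delta'(-\lambda_k)\hat r_k=0.\tag{17}$$
TLPORK and its dual each enforce one of the two families in (16). Optimizing the residues for fixed poles, as in the residue correction of [15], gives both.

**Theorem 3.** *(i) Prescribe $r$ distinct poles that are closed under conjugation. An algorithm of arity one produces, for every system, a real ROM of the above form that satisfies (16). Some of its residues may be zero.*

*(ii) Consider the systems $e_1H_0(s)e_1^T$, where $H_0$ is SISO of order $n$ and $e_1$ is the first unit vector. Suppose that, for a non-null set of $H_0$, an algorithm produces admissible ROMs of order exactly $r$ that satisfy (16). If they satisfy at least one of the conditions (17), then (6) holds. If they satisfy all of them, then $d\ge2n-1$.*

**Proof.** (i) The squared error is a quadratic function of the residue matrices with positive definite quadratic part. Apart from its constant term, it depends on the system only through the matrices $G(-\lambda_k)$, which are computed with arity one. It attains a minimum on the closed set of conjugate-symmetric residues of rank at most one.

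By Tarski's transfer principle [16], a minimizer exists in the real closure of the field generated by the real coefficients of this quadratic function. It can therefore be produced by arithmetic and polynomial roots. Varying $\hat l_k$ and $\hat r_k$ at the minimum gives (16).

(ii) Let $g=\sum_k\hat l_{k,i}\hat r_k^Te^{\lambda_k\tau}$ be row $i\ge2$ of $\hat h_r$. The same row of $h$ vanishes, so (16) gives $\int_0^tg\,\hat r_ke^{\lambda_k\tau}d\tau=0$. Multiplying by $\hat l_{k,i}$ and summing gives $\int_0^tgg^Td\tau=0$. Since $g$ is real, it vanishes.

The same argument applies to the columns. Thus all $\hat l_k$ and $\hat r_k$ are nonzero multiples of $e_1$, and (16) and (17) reduce to (1) and (2). Theorems 1 and 2 apply. ∎

No efficiency is claimed for the algorithm in (i).

### F. Extension to a general time interval

The error integral over $[t_1,t_2]$ equals the error integral over $[0,t_2-t_1]$ after $B$ is replaced by $e^{At_1}B$ and the ROM is changed in the same way. This leaves the poles unchanged. The change of data and its inverse preserve null sets and are computed with arity one. Theorems 1–3 therefore also hold for the generalized problem of [9].

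## IV. Numerical Values of the Bounds

Table I evaluates the bounds at the dimensions used in the experiments of [9]. The entries concern algorithms for non-null sets of systems of these dimensions. They say nothing about an individual benchmark, whose solution could be stored as a list of constants. The last model has several inputs and outputs, and its row is meant in the sense of Theorem 3(ii).

**Table I. Lower bounds on the arity. TLPORK has arity one.**

| Dimensions taken from | $n$ | $r$ | One derivative condition | All conditions |
|---|---|---|---|---|
| Heat equation | 200 | 5 | 37 | 399 |
| Clamped beam | 348 | 12 | 25 | 695 |
| Power system | 3077 | 25 | 115 | 6153 |

## V. Conclusion

For SISO systems with $n\ge3r+r^2/4$ and admissible ROMs, no terminating combination of linear algebra and matrix functions can add an exact optimality condition to those of TLPORK, except on a null set. For every $r<n$, enforcing all the conditions requires a holomorphic subroutine of $2n-1$ variables, and this number is sharp. On the infinite horizon, algebraic operations alone suffice.

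The exact arity needed for one additional condition remains open when $r\ge2$. We have shown that it exceeds $n/r-r/4-2$ and is at most $2n-1$.
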